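# Convergence in probability of Newton matrices for nonsmooth elliptic systems, and mesh independence of perturbed Schur–Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite element discretizations of scalar or vector-valued convex elliptic energies on shape regular meshes in dimension $d\ge2$. The gradient part of the energy is uniformly elliptic with a uniformly Lipschitz derivative, the nodal potentials are arbitrary convex functions, and both may change with the mesh. We prove that if the discrete solution operators converge, then their derivatives converge as operators on $L^2$, in probability under arbitrarily small random perturbations of the load. This fails for $d=1$. The argument also shows that directional differentiability of the limit operator implies semismoothness in probability. For saddle point problems with compact coupling and a strongly monotone Schur complement we deduce a mesh independence principle for the Schur–Newton method with a randomly perturbed linearization point. The limit iteration converges superlinearly in mean if the limit operator is directionally differentiable at the solution.

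## 1. Introduction

Phase field, contact, and control problems lead, on a sequence of meshes $\mathcal T_n$, to inclusions

$$
\begin{pmatrix}\partial J_n&B^*\\ B&-C\end{pmatrix}\begin{pmatrix}u\\ w\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix}\tag{1}
$$

with convex functionals $J_n$. In the Cahn–Hilliard case $J_n$ discretizes

$$
\int_\Omega W(\nabla v)\,dx+\Big(\int_\Omega v\,dx\Big)^2+\int_\Omega\Phi(v)\,dx ,
$$

where $W$ may be anisotropic and $\Phi$ singular. The nonsmooth Schur–Newton method eliminates $u$ through $U_n=(\partial J_n)^{-1}$ and solves for $w$ using the Newton matrices $B\,DU_n\,B^*+C$. It is due to Gräser and Kornhuber [14] for obstacle potentials. Gräser [13] extended it to nonquadratic energies and piecewise smooth potentials, and systems were treated in [15]. Mesh independent convergence is observed in computations, but the theory in [13] concerns a fixed mesh.

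For smooth equations, mesh independence of Newton's method rests on convergence of the discrete derivatives [1]. For (1) there is no evident reason for such convergence. The matrices $DU_n$ impose Dirichlet conditions on active sets that may be scattered at the scale of the mesh, and such sets can create new terms in the limit [9, 19]. The continuous derivative may contain surface integrals that appear in no discrete formula [6]. Moreover, the coefficients $D^2W(\nabla u)$ are evaluations of a possibly discontinuous function.

Earlier results use additional structure. Hintermüller and Ulrich [16] proved mesh independence for superposition operators under strict complementarity. Christof and Wachsmuth [7, 8] proved Newton differentiability of the continuous solution operators of scalar obstacle problems. For other nonsmooth Newton methods, iteration counts can grow under refinement [18], or superlinear convergence in function space is unclear [3]. Armstrong, Ferguson, and Kuusi [2] showed, with rates, that linearization commutes with homogenization for stationary scalar integrands of class $C^{2,\gamma}$ with finite range of dependence.

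We show that, after a random perturbation of the load, convexity, ellipticity, and locality suffice. For $d\ge2$ and under assumptions (A1)–(A3) below we prove the following.

* Pointwise convergence $U_n\to U$ implies $DU_n\to DU$ in probability (Theorem 2.1). This includes systems, kinked and singular potentials, and energy densities that are only $C^{1,1}$. It requires no strict complementarity, regularity theory, or maximum principle.
* Wherever $U$ is directionally differentiable, it is semismooth in probability (Theorem 5.2).
* Suppose that $B$ is compact and the Schur complement is strongly monotone in the sense of (A4). Then each iterate of a randomly perturbed Schur–Newton method converges, as $n\to\infty$, to the corresponding iterate in function space. If $U$ is directionally differentiable at the solution, then $o(\log(1/\varepsilon))$ steps give accuracy $\varepsilon$ with high probability on all sufficiently fine meshes (Theorem 6.1).

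We obtain no rate in $n$, and we make no claim about the unperturbed iteration.

The proof applies Tartar's method of compensated compactness [20] with the *load* as the independent variable. Weak continuity of minors imposes a symmetry on the covariance of any oscillation of the Newton matrices. The main new step is a rigidity theorem, which says that Green's operators of local problems cannot oscillate in this way if $d\ge2$. The Hilbert space used in its proof resembles a construction for Dirichlet forms [10]. The idea of evaluating derivatives at random nearby points is familiar from gradient sampling [5].

Section 2 contains the assumptions and the main theorem. Sections 3 and 4 introduce local linearizations and prove their rigidity. Section 5 draws the consequences for derivatives, and Section 6 treats the Schur–Newton method.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral Lipschitz domain. Except in Example 5.1 we assume $d\ge2$. Let $X$ consist of the functions in $H^1(\Omega;\mathbb R^N)$ that vanish on a fixed, possibly empty, union of boundary faces. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ products and norms, and $\langle\cdot,\cdot\rangle$ for the pairing of $X^*$ and $X$.

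The meshes $\mathcal T_n$ are conforming, simplicial, and uniformly shape regular, with mesh size $|\mathcal T_n|\to0$. The linear finite element spaces $X_n\subset X$ have free nodes $x_i$ and nodal interpolation operators $I_n$. On $X_n$ we consider

$$
J_n(v)=\sum_{T\in\mathcal T_n}|T|\,W_{n,T}(\nabla v|_T)+\tfrac12(Kv,v)+\sum_i\varphi_{n,i}(v(x_i)).
$$

**(A1)** There are $\alpha,\beta>0$ and a linear map $\mathcal E$ on $\mathbb R^{N\times d}$ such that all functions $W_{n,T}-\frac\alpha2|\mathcal E\,\cdot|^2$ are convex and all $\nabla W_{n,T}$ are $\beta$-Lipschitz. The operator $K$ is bounded, symmetric, and positive semidefinite on $L^2$. The expression $\|\mathcal E\nabla v\|^2+(Kv,v)$ is equivalent to $\|v\|_X^2$.

**(A2)** Each $\varphi_{n,i}:\mathbb R^N\to\mathbb R\cup\{\infty\}$ is proper, convex, and lower semicontinuous.

For Cahn–Hilliard problems $\mathcal E$ is the identity and $Kv=2\int_\Omega v$. In elasticity and in elastoplasticity with hardening, $\mathcal E$ takes the symmetric part.

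For $y\in X^*$ let $U_n(y)$ minimize $J_n-\langle y,\cdot\rangle$ over $X_n$, and define the flux by $\Theta_n(y)|_T=\nabla W_{n,T}(\nabla U_n(y)|_T)$. By strong convexity the maps

$$
Z_n=(U_n,\Theta_n):X^*\to\mathcal Z:=X\times L^2(\Omega;\mathbb R^{N\times d})
$$

have a common Lipschitz constant $L$.

**(A3)** For every $y\in X^*$, the sequence $U_n(y)$ converges weakly in $X$ to some $U(y)$.

This is ordinary convergence of the discretization; see [12] for classical cases. If $U_n(0)$ is bounded, it always holds along a subsequence. Temperatures, penalty parameters, and microstructure may vary with $n$.

A *cube variable* is a random load $\xi=\sum_jt_je_j$. Here the $t_j$ are independent and uniform on $[-1,1]$, and the $e_j$ span a dense subspace of $X^*$ with $\sum_j\|e_j\|_{X^*}<\infty$. We use two standard facts.

**(D)** A Lipschitz map from $X^*$ to a Hilbert space is almost surely Gâteaux differentiable at $y+\xi$, for every $y$ and every cube variable $\xi$ [4, Chapter 6].

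**(M)** If uniformly Lipschitz maps from a square to $\mathbb R^2$ converge pointwise, then their gradients and their Jacobian determinants converge weakly\* in $L^\infty$ to those of the limit [11, Chapter 8].

**Theorem 2.1.** *Assume $d\ge2$ and (A1)–(A3). Let $\xi$ be a cube variable, $y_n\to y$ in $X^*$, and $\delta_n\to\delta>0$. Then*

$$
DU_n(y_n+\delta_n\xi)\to DU(y+\delta\xi)\qquad\text{in probability}\tag{2}
$$

*in the weak operator topology of $\mathcal L(X^*,X)$, and hence in the norm of $\mathcal L(L^2,L^2)$.*

The weak operator topology is metrizable on bounded sets. If $G_n\to G$ in this topology, then $BG_nB^*\to BGB^*$ in norm for every compact $B$. This gives the last assertion of the theorem.

## 3. Local Linearizations

Let $\mathbb B$ be the set of linear maps $A=(G,\Sigma):X^*\to\mathcal Z$ of norm at most $L$. We fix a metric for the weak operator topology, which makes $\mathbb B$ compact. From now on $\chi,\psi,\phi$ denote scalar functions in $C^\infty(\overline\Omega)$. For $A\in\mathbb B$ define the localized energy

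$$
e(f,g;\chi)=\langle f,\chi Gg\rangle-(KGf,\chi Gg)-(\Sigma f,Gg\otimes\nabla\chi).
$$

**Definition 3.1.** Put $\gamma=\frac12\min\{\alpha,1/\beta\}$. The set $\mathcal K\subset\mathbb B$ consists of all $A$ for which $e(f,g;\chi)$ is symmetric in $f,g$ and

$$
\sum_{j,l}e(f_j,f_l;\chi_j\chi_l)\ge\gamma\Big\|\sum_j\chi_j\,\mathcal E\nabla Gf_j\Big\|^2+\gamma\Big\|\sum_j\chi_j\Sigma f_j\Big\|^2\tag{3}
$$

for all finite families $f_j,\chi_j$. An $L$-Lipschitz map $Z:X^*\to\mathcal Z$ is *$\varepsilon$-local* if $\operatorname{dist}(DZ(y+\xi),\mathcal K)\le\varepsilon$ almost surely, for every $y$ and every cube variable $\xi$. It is *local* if this holds with $\varepsilon=0$.

By Rellich's theorem $e(f,g;\chi)$ is continuous on $\mathbb B$. The right side of (3) is lower semicontinuous, so $\mathcal K$ is closed. Taking $\chi=1$ shows that for $A\in\mathcal K$ the operator $G$ is symmetric and

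$$
\|Gf\|_X^2+\|\Sigma f\|^2\le c_0\langle f,Gf\rangle\tag{4}
$$

with a fixed constant $c_0$.

**Lemma 3.1.** *Let $\Psi:\mathbb R^m\to\mathbb R$ have a Lipschitz gradient, with $D^2\Psi$ almost everywhere in a compact convex set $\mathcal M$. Let $P:\mathbb R^k\to\mathbb R^m$ be Lipschitz. Then for almost every $y$ there is $M\in\mathcal M$ with $D(\nabla\Psi\circ P)(y)=M\,DP(y)$.*

*Proof.* For a mollification $\Psi_\varepsilon$ the formula holds with $M_\varepsilon=D^2\Psi_\varepsilon\circ P$. A subsequence of $M_\varepsilon$ has a weak\* limit with values in $\mathcal M$. Since $\nabla\Psi_\varepsilon\circ P$ converges uniformly, the formula passes to the limit. □

**Proposition 3.1.** *Under (A1) and (A2), $Z_n$ is $\varepsilon_n$-local with $\varepsilon_n\to0$.*

*Proof.* The map $Z_n$ depends only on the restriction of the load to $X_n$. The restriction of a cube variable has an absolutely continuous law, so we may discard Lebesgue null sets in $X_n^*$. The optimality condition is

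$$
\langle y,v\rangle-(KU_n(y),v)-(\Theta_n(y),\nabla v)=\sum_i\lambda_i(y)\cdot v(x_i)\qquad\forall v\in X_n,\tag{5}
$$

with Lipschitz functions $\lambda_i(y)\in\partial\varphi_{n,i}(U_n(y)(x_i))$. Put $z_i=U_n(\cdot)(x_i)+\lambda_i$. Then $U_n(y)(x_i)$ is the image of $z_i(y)$ under the proximal map of $\varphi_{n,i}$, which is a $1$-Lipschitz gradient of a convex function.

Apply Lemma 3.1 to these proximal maps and to the $W_{n,T}$. For almost every $y$, the pair $(G,\Sigma)=DZ_n(y)$ satisfies

$$
\Sigma f=a\nabla Gf,\qquad (Gf)(x_i)=M_iz_i^f,\qquad D\lambda_i(y)f=(I-M_i)z_i^f ,
$$

where $z_i^f=Dz_i(y)f$. The matrices $M_i$ and the elementwise constant tensor $a$ are symmetric, with $0\le M_i\le I$ and $\alpha|\mathcal EP|^2\le aP:P\le\beta|P|^2$.

Differentiate (5) in the direction $f$ and test with $I_n(\chi Gg)$. Second derivatives of $v\in X_n$ vanish on each element, so interpolation estimates give $\|I_n(\chi v)-\chi v\|_X\le c_\chi|\mathcal T_n|\|v\|_X$. Therefore

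$$
e(f,g;\chi)=\int_\Omega\chi\,a\nabla Gf:\nabla Gg+\sum_i\chi(x_i)(M_i-M_i^2)z_i^f\cdot z_i^g+O(|\mathcal T_n|),
$$

uniformly in $y$ for fixed $f,g,\chi$.

The two explicit terms are symmetric in $f,g$. Moreover $M_i-M_i^2\ge0$ and $aP:P\ge\gamma(|\mathcal EP|^2+|aP|^2)$. Taking $P=\sum_j\chi_j\nabla Gf_j$ gives (3) up to $O(|\mathcal T_n|)$. Thus every accumulation point of such derivatives as $n\to\infty$ lies in $\mathcal K$. Compactness of $\mathbb B$ gives the assertion. □

**Remark 3.1.** In the setting of [13, Theorem 5.1], the smooth part of $J_n$ is $C^2$ and the potentials are scalar and piecewise $C^2$. There $DU_n$ is identified with the pseudoinverse of the truncated Hessian on certain open sets. Outside their union, some $z_i(y)$ lies in a finite set. The map $y\mapsto(z_i(y))_i$ is bi-Lipschitz on $X_n^*$ by (5), so this union has full measure. Hence the matrices in (2) are almost surely those of [13].

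## 4. Rigidity of Local Linearizations

**Theorem 4.1.** *Let $d\ge2$ and let $A=(G,\Sigma)$ be a random element of $\mathcal K$. Assume that*

$$
\operatorname{Cov}\big(\ell(Af),\ell'(Ag)\big)=\operatorname{Cov}\big(\ell(Ag),\ell'(Af)\big)\tag{6}
$$

*for all $f,g\in X^*$ and $\ell,\ell'\in\mathcal Z^*$. Then $G$ is almost surely constant.*

These assumptions are in force throughout this section. We first show that the mean of $A$ satisfies Green's identity. We then compare a mean state $v$ with its modulations $v\cos(k\cdot x)$ and $v\sin(k\cdot x)$.

### 4.1. The Averaged Problem

Let $\bar G=\mathbb EG$. Let $V\subset X$ be the completion of its range in the norm $\|\bar Gf\|_V^2=\langle f,\bar Gf\rangle$. Then $(\bar Gg,v)_V=\langle g,v\rangle$. By the Riesz theorem, $v\in X$ belongs to $V$ with $\|v\|_V\le c$ if and only if $|\langle g,v\rangle|\le c\|\bar Gg\|_V$ for all $g$.

By (4), the map $v=\bar Gf\mapsto(u_v,\sigma_v):=(Gf,\Sigma f)$ is well defined and extends to a bounded linear map $V\to L^2(\mathbb P;\mathcal Z)$. We have $\mathbb Eu_v=v$ and write

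$$
\zeta_v=u_v-v,\qquad\bar\sigma_v=\mathbb E\sigma_v,\qquad\sigma_v'=\sigma_v-\bar\sigma_v .
$$

On the algebraic tensor product $C^\infty(\overline\Omega)\otimes X^*$ set

$$
[\chi\otimes f,\psi\otimes g]=\mathbb E\,e(f,g;\chi\psi).
$$

This form is symmetric and positive semidefinite. Dividing by its kernel and completing gives a Hilbert space $\mathcal H$ with norm $|\cdot|$.

Multiplication by $\chi$ is symmetric on $\mathcal H$. Its norm is at most $\|\chi\|_\infty$, because $c^2-\chi^2$ is the square of a smooth function if $c>\|\chi\|_\infty$. The map $\bar Gf\mapsto1\otimes f$ extends to a contraction $v\mapsto\mathbf x_v$ from $V$ to $\mathcal H$. The vectors $\chi\mathbf x_v$ span a dense subspace, and $\mathcal H$ is separable.

By (3) there are bounded linear maps $\pi:\mathcal H\to L^2(\mathbb P;L^2)$ and $\iota:L^2(\Omega;\mathbb R^{N\times d})\to\mathcal H$ determined by

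$$
\pi(\chi\mathbf x_v)=\chi\,\mathcal E\nabla u_v,\qquad[\chi\mathbf x_v,\iota P]=(\chi\bar\sigma_v,P).\tag{7}
$$

Finally, for $p,v\in V$ put

$$
b(p,v)=(p,v)_V-(Kp,v),\qquad
\mathcal R(p,v;\chi)=\mathbb E\big[(K\zeta_p,\chi\zeta_v)+(\sigma_p',\zeta_v\otimes\nabla\chi)\big].
$$

**Lemma 4.1.** *Multiplication by $\chi$ is a bounded operator on $V$. For all $p,v\in V$,*

$$
[\mathbf x_p,\chi\mathbf x_v]=b(p,\chi v)-(\bar\sigma_p,v\otimes\nabla\chi)-\mathcal R(p,v;\chi),\tag{8}
$$

$$
b(p,\chi v)-b(\chi p,v)=(\bar\sigma_p,v\otimes\nabla\chi)-(\bar\sigma_v,p\otimes\nabla\chi).\tag{9}
$$

*Proof.* Let $p=\bar Gg$ and $v=\bar Gf$. Splitting $\mathbb E\,e(g,f;\chi)$ into means and fluctuations gives

$$
[\mathbf x_p,\chi\mathbf x_v]=\langle g,\chi v\rangle-(Kp,\chi v)-(\bar\sigma_p,v\otimes\nabla\chi)-\mathcal R(p,v;\chi).
$$

Hence $|\langle g,\chi v\rangle|\le c_\chi\|p\|_V\|v\|_V$. This proves the first assertion and, by density, (8).

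By continuity, (6) says that $\mathbb E[\ell(\zeta_p,\sigma_p')\,\ell'(\zeta_v,\sigma_v')]$ is symmetric in $p,v\in V$. Expansion in an orthonormal basis extends this symmetry from products of functionals to all bounded bilinear forms on $\mathcal Z$. Thus $\mathcal R(p,v;\chi)$ is symmetric in $p,v$. The left side of (8) is also symmetric, and (9) follows. □

For $k\in\mathbb R^d$ we abbreviate $\mathsf c=\cos(k\cdot x)$ and $\mathsf s=\sin(k\cdot x)$. Sums over $\omega$ run over $\{\mathsf c,\mathsf s\}$. Thus

$$
\sum_\omega\omega^2=1,\qquad\sum_\omega\omega\nabla\omega=0,\qquad\mathsf c\nabla\mathsf s-\mathsf s\nabla\mathsf c=k .
$$

**Lemma 4.2.** *For $v\in V$, the function $q(k)=(\mathsf c\,\bar\sigma_{\mathsf sv}-\mathsf s\,\bar\sigma_{\mathsf cv},v\otimes k)$ is a quadratic form in $k$, and*

$$
\sum_\omega b(\omega v,\omega v)=b(v,v)+q(k).\tag{10}
$$

*Proof.* We have $q(k)=\sum_\omega(\bar\sigma_{\omega v},v\otimes\nabla\omega)$. Using (9) with $p=\omega v$ and $\chi=\omega$, and summing, gives (10).

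Put $\tau(\psi,v)=\bar\sigma_{\psi v}-\psi\bar\sigma_v$. Subtract from (9) for the triple $(p,v,\chi\psi)$ the same identity for $(p,\psi v,\chi)$ and for $(\chi p,v,\psi)$. The left sides cancel, leaving

$$
(\tau(\psi,v),p\otimes\nabla\chi)=(\tau(\chi,p),v\otimes\nabla\psi)\qquad\forall p,v\in V.
$$

Let $\mathcal D$ be the span of all $v\otimes\nabla\psi$. It is invariant under multiplication by smooth functions. The last identity shows that $\mathfrak a(v\otimes\nabla\psi,P)=(\tau(\psi,v),P)$ gives a well defined symmetric bilinear form on $\mathcal D$. From

$$
\tau(\phi\psi,v)=\tau(\phi,\psi v)+\phi\,\tau(\psi,v),\qquad
v\otimes\nabla(\phi\psi)=\psi v\otimes\nabla\phi+\phi\,v\otimes\nabla\psi
$$

we obtain $\mathfrak a(\phi P',P)=\mathfrak a(P',\phi P)$. Consequently

$$
q(k)=\sum_\omega\mathfrak a(v\otimes\nabla\omega,v\otimes\nabla\omega)
=\sum_\omega\mathfrak a(\omega\,v\otimes k,\omega\,v\otimes k)=\mathfrak a(v\otimes k,v\otimes k).\qquad\square
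$$

### 4.2. Oscillating Multipliers

The dimension enters only through the next lemma.

**Lemma 4.3.** *Let $d\ge2$, let $\kappa$ be a unit vector, and let countably many $\lambda\in L^2(\mathbb P;X^*)$ be given. There are $k_m$ with $|k_m|\to\infty$ and $k_m/|k_m|\to\kappa$ along which $\sum_\omega\mathbb E\|\omega\lambda\|_{X^*}^2\to0$ for each given $\lambda$.*

*Proof.* Extend $\lambda$ to $H^1(\Omega)$ by orthogonal projection onto $X$, and regard it as an element of $H^{-1}(\mathbb R^d)$ by restricting test functions to $\Omega$. The Sobolev extension theorem and Plancherel's identity give

$$
\sum_\omega\mathbb E\|\omega\lambda\|_{X^*}^2\le c\int\frac{S(\vartheta)\,d\vartheta}{1+|\vartheta-k|^2},
\qquad S=\mathbb E|\hat\lambda|^2,\qquad\int\frac{S(\vartheta)\,d\vartheta}{1+|\vartheta|^2}<\infty .
$$

By forming a sum with small positive weights, it suffices to treat one function $S$.

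The contribution of $|\vartheta-k|\ge|\vartheta|/2$ tends to zero as $|k|\to\infty$ by dominated convergence. Denote the remaining contribution by $I(k)$. In its domain of integration $|k|$ and $|\vartheta|$ are comparable. Since $d\ge2$, we have $\int_{|z|<r}(1+|z|^2)^{-1}dz\le c\,r^{d-2}\log r$ for $r\ge2$. Fubini's theorem yields

$$
\int_{|k|\ge3}\frac{I(k)\,dk}{|k|^d\log|k|}\le c\int\frac{S(\vartheta)\,d\vartheta}{1+|\vartheta|^2}<\infty .
$$

The weight on the left has infinite integral over every open cone with a ball removed. So $I$ has infimum zero on each such set, and we can select the $k_m$. □

**Lemma 4.4.** *Let $\mathcal P$ be a countable set of pairs $(p,\chi)$ with $p\in V$, and let $\kappa$ be a unit vector. There are $k_m$ with $|k_m|\to\infty$ and $k_m/|k_m|\to\kappa$ such that the following holds. If $v_m\in V$, if $\zeta_{v_m}$ is bounded in $L^2(\mathbb P;X)$, and if $\omega_m$ is $\cos(k_m\cdot x)$ or $\sin(k_m\cdot x)$, then*

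$$
\omega_m\nabla\zeta_{v_m}\rightharpoonup0\ \text{ in }L^2(\mathbb P;L^2),\qquad
\mathcal R(p,v_m;\chi\omega_m)\to0\quad\forall(p,\chi)\in\mathcal P .
$$

*Proof.* Choose $k_m$ by Lemma 4.3 for the functionals

$$
\langle\lambda,w\rangle=(K\zeta_p,\chi w)+(\sigma_p',\nabla(\chi w)),\qquad(p,\chi)\in\mathcal P .
$$

Fix $P\in L^2(\Omega;\mathbb R^{N\times d})$ and define $\langle F_m,w\rangle=(P,\omega_m\nabla w)$. Then $F_m\rightharpoonup0$ in $X^*$ by the Riemann–Lebesgue lemma. The variables $\langle F_m,\zeta_{v_m}\rangle$ are bounded in $L^2(\mathbb P)$ and belong to the span of all $\langle g,\zeta_p\rangle$ with $g\in X^*$ and $p\in V$. By (6), the Cauchy–Schwarz inequality, and dominated convergence,

$$
\mathbb E\big[\langle g,\zeta_p\rangle\langle F_m,\zeta_{v_m}\rangle\big]
=\mathbb E\big[\langle g,\zeta_{v_m}\rangle\langle F_m,\zeta_p\rangle\big]\to0 .
$$

Hence these variables converge weakly to zero in $L^2(\mathbb P)$. Since $P$ was arbitrary, the first assertion follows.

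For the second, the product rule gives

$$
\mathcal R(p,v_m;\chi\omega_m)=\mathbb E\langle\omega_m\lambda,\zeta_{v_m}\rangle-\mathbb E(\chi\sigma_p',\omega_m\nabla\zeta_{v_m}).
$$

Both terms tend to zero. □

### 4.3. Proof of Theorem 4.1

Fix $v\in V$. We show that $\zeta_v=0$. Choose a countable set $\mathcal P$ that contains $(v,1)$ and for which the vectors $\chi\mathbf x_p$ span a dense subspace of $\mathcal H$. Define

$$
\Psi_k=\mathsf c\,\mathbf x_{\mathsf cv}+\mathsf s\,\mathbf x_{\mathsf sv},\qquad
\Psi_k'=\mathsf c\,\mathbf x_{\mathsf sv}-\mathsf s\,\mathbf x_{\mathsf cv},\qquad
\iota_k=\iota(v\otimes k).
$$

Since $|\Psi_k|^2+|\Psi_k'|^2=\sum_\omega|\mathbf x_{\omega v}|^2$, equations (8) and (10) give

$$
|\Psi_k|^2+|\Psi_k'|^2+\sum_\omega\mathbb E(K\zeta_{\omega v},\zeta_{\omega v})=b(v,v)+q(k).\tag{11}
$$

By (7) we have $[\Psi_k',\iota_k]=q(k)$ and

$$
\begin{aligned}
\pi\Psi_k&=\mathcal E(\nabla v+\mathsf c\nabla\zeta_{\mathsf cv}+\mathsf s\nabla\zeta_{\mathsf sv}),\\
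\pi\Psi_k'&=\mathcal E(v\otimes k+\mathsf c\nabla\zeta_{\mathsf sv}-\mathsf s\nabla\zeta_{\mathsf cv}).
\end{aligned}\tag{12}
$$

*Step 1: the leading order.* Fix a unit vector $\kappa$ and let $k$ run through the sequence of Lemma 4.4. By (10) and (11), both $\|\omega v\|_V$ and $|\Psi_k'|$ are $O(|k|)$. Equations (7) and (8) give

$$
[\chi\mathbf x_p,\Psi_k'-\iota_k]=\mathcal R(p,\mathsf cv;\chi\mathsf s)-\mathcal R(p,\mathsf sv;\chi\mathsf c).
$$

Lemma 4.4, applied to the functions $\omega v/|k|$, therefore shows that $\Psi_k'/|k|\rightharpoonup\iota_\kappa$ in $\mathcal H$.

Pairing with $\iota_k/|k|$, which converges strongly to $\iota_\kappa$, gives $q(\kappa)=|\iota_\kappa|^2$. Applying $\pi$ and using (12) and Lemma 4.4 gives $\pi\iota_\kappa=\mathcal E(v\otimes\kappa)$. As $\kappa$ was arbitrary, homogeneity yields

$$
q(k)=|\iota_k|^2,\qquad\pi\iota_k=\mathcal E(v\otimes k)\qquad\forall k\in\mathbb R^d .\tag{13}
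$$

*Step 2: the remainder.* By (13) we have $|\Psi_k'-\iota_k|^2=|\Psi_k'|^2-q(k)$. So the term $q(k)$ in (11) cancels exactly:

$$
|\Psi_k|^2+|\Psi_k'-\iota_k|^2+\sum_\omega\mathbb E(K\zeta_{\omega v},\zeta_{\omega v})=b(v,v).\tag{14}
$$

In particular $\pi\Psi_k$ and $\pi(\Psi_k'-\iota_k)$ are bounded. By (12) and (13), so are $\mathcal E\nabla\zeta_{\mathsf cv}$ and $\mathcal E\nabla\zeta_{\mathsf sv}$. Together with (14) and (A1), this bounds $\zeta_{\omega v}$ in $L^2(\mathbb P;X)$ independently of $k$.

We may now apply Lemma 4.4 to $\omega v$ itself. Along the sequence it provides, (8) gives

$$
[\mathbf x_v,\Psi_k]=b(v,v)-\sum_\omega\mathcal R(v,\omega v;\omega)\to b(v,v).
$$

We also have $|\Psi_k|^2\le b(v,v)$ and $|\mathbf x_v|^2=b(v,v)-\mathbb E(K\zeta_v,\zeta_v)$. Hence

$$
\limsup|\Psi_k-\mathbf x_v|^2\le-\mathbb E(K\zeta_v,\zeta_v).
$$

It follows that $\mathbb E(K\zeta_v,\zeta_v)=0$ and $\pi\Psi_k\to\pi\mathbf x_v=\mathcal E\nabla u_v$. On the other hand, (12) and Lemma 4.4 give $\pi\Psi_k\rightharpoonup\mathcal E\nabla v$. Thus $\mathcal E\nabla\zeta_v=0$, and $\zeta_v=0$ by (A1).

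We have shown that $Gf=\bar Gf$ almost surely for each $f$. Separability of $X^*$ completes the proof. □

## 5. Derivatives of the Solution Operator

### 5.1. Convergence

In view of Proposition 3.1, the following result contains Theorem 2.1.

**Theorem 5.1.** *Let $d\ge2$ and let $Z_n=(U_n,\Theta_n)$ be any $\varepsilon_n$-local maps with $\varepsilon_n\to0$. Assume that $U_n(y)\rightharpoonup U(y)$ for all $y$. Then (2) holds whenever $y_n\to y$ and $\delta_n\to\delta>0$. Moreover, $U$ is the first component of a local map.*

*Proof.* Subtracting constants, we may assume $\Theta_n(0)=0$. By a diagonal argument, every subsequence has a further subsequence along which $Z_n$ converges pointwise weakly to an $L$-Lipschitz map $Z=(U,\Theta)$. It suffices to show that $Z$ is local and that (2) holds along yet another subsequence.

Regard $\xi$ as a function of $t\in Q=[-1,1]^{\mathbb N}$. By (D), the operators

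$$
A_n(t)=DZ_n(y_n+\delta_n\xi(t)),\qquad\bar A(t)=DZ(y+\delta\xi(t))
$$

exist almost everywhere. The vector $A_n(t)e_j$ is the partial derivative of $Z_n(y_n+\delta_n\xi(t))/\delta_n$ with respect to $t_j$, and likewise for $\bar A$. Let $F$ be one of the continuous functions

$$
F(A)=\ell(Ae_i),\qquad F(A)=\ell(Ae_i)\,\ell'(Ae_j)-\ell(Ae_j)\,\ell'(Ae_i)
$$

on $\mathbb B$. Apply (M) in the variables $t_i,t_j$ and use dominated convergence in the others. This shows that $F(A_n)\to F(\bar A)$ weakly\* in $L^\infty(Q)$.

Along a subsequence, the laws of $(t,A_n(t))$ converge on the compact space $Q\times\mathbb B$. The limit is supported in $Q\times\mathcal K$. Disintegrate it with respect to $t$ into probability measures $\mathbb P_t$ on $\mathcal K$. Then

$$
\int F\,d\mathbb P_t=F(\bar A(t))
$$

for almost every $t$, simultaneously for all $i,j$ and a countable dense set of $\ell,\ell'$. The linear functions $F$ show that $\mathbb P_t$ has mean $\bar A(t)$. The quadratic ones then give (6), by linearity and density.

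By Theorem 4.1, $\mathbb P_t$ is concentrated on pairs with $G=DU(y+\delta\xi(t))$. For fixed $G$, the conditions of Definition 3.1 are closed and convex in $\Sigma$. Hence $\bar A(t)\in\mathcal K$. Since the choice of $Z$ did not depend on $y$, $\delta$, or $\xi$, the map $Z$ is local.

Finally, each function $\langle g,DU_n(y_n+\delta_n\xi)f\rangle$ converges weakly in $L^2(Q)$ to $\langle g,DU(y+\delta\xi)f\rangle$. By the description of $\mathbb P_t$, the second moments converge as well. The convergence is therefore strong, which proves (2). □

The theorem also applies to sequences of continuous problems.

**Corollary 5.1.** *Let $d\ge2$ and let $U^m$ be limit operators of discretizations satisfying (A1)–(A3) with the same $\alpha,\beta,\mathcal E,K$. If $U^m(y)\rightharpoonup U(y)$ for all $y$, then $DU^m(y+\xi)\to DU(y+\xi)$ in probability for every $y$ and every cube variable $\xi$.*

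*Proof.* Each $U^m$ is the first component of a local map, so Theorem 5.1 applies with $\varepsilon_m=0$. □

In this sense linearization commutes with every convergent penalization, zero temperature limit, or homogenization within our class. In contrast to [2], neither second derivatives nor stationarity are required, but the conclusion is qualitative and holds only in probability.

### 5.2. Semismoothness

We call $U$ *directionally differentiable* at $y^*$ if $(U(y^*+rz)-U(y^*))/r$ has a weak limit $U'(z)$ as $r\downarrow0$, for every $z\in X^*$. For general Lipschitz maps this does not imply semismoothness, as $x^2\sin(1/x)$ shows.

**Theorem 5.2.** *Assume $d\ge2$ and (A1)–(A3), and let $U$ be directionally differentiable at $y^*$. Let $0<r_m\to0$, $z_m\to z$ in $X^*$, and $\delta_m\to\delta>0$. For a cube variable $\xi$ put $y_m=y^*+r_m(z_m+\delta_m\xi)$. Then for every compact operator $B$ from $X$ to a Hilbert space,*

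$$
r_m^{-1}B\big[U(y_m)-U(y^*)-DU(y_m)(y_m-y^*)\big]\to0
$$

*in probability and in mean square.*

*Proof.* Let $Z$ be a local map with first component $U$. The maps $(Z(y^*+r_m\,\cdot)-Z(y^*))/r_m$ are local, and their first components converge pointwise weakly to $U'$. Theorem 5.1 gives $DU(y_m)\to DU'(z+\delta\xi)$ in probability. So the expression in question converges in probability to

$$
B\big[U'(z+\delta\xi)-DU'(z+\delta\xi)(z+\delta\xi)\big].
$$

This vanishes because $U'$ is positively homogeneous. The expression is uniformly bounded, so it also converges in mean square. □

Neither the restriction on $d$ nor the perturbation can be removed from Theorem 2.1. In both examples below we take $N=1$, $X=H^1(\Omega)$, $W_{n,T}=\frac12|\cdot|^2$, $K=I$, and

$$
\Phi_n(t)=\tfrac12t^2+n^{-2}(1-\cos nt).
$$

This function is convex, and $|\Phi_n'(t)-t|\le1/n$.

**Example 5.1.** Let $\Omega=(0,1)$, and use the potential $\Phi_n$ at the node $0$ only. Then (A3) holds with a linear $U$. Eliminating all other unknowns shows that $t=U_n(y)(0)$ solves $\kappa_nt+\Phi_n'(t)=\langle y,v_n\rangle$, where $\kappa_n\to\kappa>0$ and $v_n\to v\ne0$ in $X$.

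For $y=\xi$ and large $n$, the variable $t$ is therefore uniformly bounded and has a uniformly bounded density. So $\cos nt$ does not tend to zero in probability. For the point evaluation $\ell$ at $0$ we have

$$
\langle\ell,DU_n(\xi)\ell\rangle=(\kappa_n+1+\cos nt)^{-1},\qquad\langle\ell,DU(\xi)\ell\rangle=(\kappa+1)^{-1}.
$$

Thus (2) fails for $d=1$.

**Example 5.2.** In any dimension let $\varphi_{n,i}=m_i\Phi_n$, where $m_i$ are the lumped masses. Then $U=(-\Delta+2)^{-1}$ with natural boundary conditions. But $U_n(0)=0$ and $\Phi_n''(0)=2$, so $DU_n(0)\to(-\Delta+3)^{-1}\ne DU(0)$.

## 6. Schur–Newton Methods

Let $Y$ be a separable Hilbert space, identified with its dual. In this section $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $Y$ and to operator norms. Let $B:X\to Y$ be compact, let $C\in\mathcal L(Y,Y)$ be symmetric and positive semidefinite, and let $f\in X^*$ and $g\in Y$. Let $P_n$ be orthogonal projections onto finite-dimensional subspaces $Y_n$, with $P_n\to I$ strongly. For Cahn–Hilliard problems $Y=H^1(\Omega)$, and $B$ is induced by the $L^2$ product.

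The Schur complement of (1) on $X_n\times Y_n$ and its limit are

$$
H_n(w)=P_n\big(-BU_n(f-B^*w)+Cw+g\big),\qquad H(w)=-BU(f-B^*w)+Cw+g .
$$

As in [13], $H_n$ is the gradient on $Y_n$ of the convex dual functional

$$
h_n(w)=\int_0^1\langle y,U_n(ty)\rangle\,dt+\tfrac12(Cw,w)+(g,w),\qquad y=f-B^*w .
$$

Define $h$ in the same way with $U$. By (A3) and compactness of $B^*$, we have $h_n\to h$ uniformly on bounded subsets of $Y$. The functional $h$ is convex, and $\nabla h=H$ has Lipschitz constant $\Lambda=L\|B\|^2+\|C\|$.

**(A4)** There is $w^*$ with $H(w^*)=0$. With $y^*=f-B^*w^*$, there are $\mu>0$ and $R\in(0,\infty]$ such that

$$
\big(BU(y+B^*z)-BU(y)+Cz,z\big)\ge\mu\|z\|^2
$$

whenever $y$ and $y+B^*z$ lie in the open ball of radius $R$ around $y^*$.

If $C$ is coercive, (A4) holds with $R=\infty$. For mass conserving Cahn–Hilliard problems $C$ is only semidefinite. Then (A4) is a local nondegeneracy condition, comparable to the definiteness assumed in [13, Lemma 6.2]. We impose no rank condition on $B$.

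### 6.1. Algorithm and Convergence

Let $\xi^0,\xi^1,\dots$ be independent copies of a cube variable with $\|\xi\|_{X^*}\le1$, and let $\eta>0$. If $H(w^\nu)=0$, set $w^{\nu+1}=w^\nu$. Otherwise compute

$$
\begin{aligned}
&\delta_\nu=\eta\|H(w^\nu)\|,\qquad y^\nu=f-B^*w^\nu+\delta_\nu\xi^\nu,\qquad G^\nu=DU(y^\nu),\\
&u^\nu=U(y^\nu)-\delta_\nu G^\nu\xi^\nu,\\
&(BG^\nu B^*+C)\,d^\nu=Bu^\nu-Cw^\nu-g,\\
&w^{\nu+1}=w^\nu+\rho_\nu d^\nu ,
\end{aligned}\tag{15}
$$

where $\rho_\nu$ is the smallest minimizer of $h(w^\nu+\rho d^\nu)$ on $[0,1]$.

The discrete iterates $w_n^\nu\in Y_n$ use $U_n,H_n,h_n$ and the same $\xi^\nu$, with the linear equation solved in the Galerkin sense on $Y_n$. If its matrix is singular, any measurable choice of direction is allowed. For $\eta=0$ this would be the iteration (31)–(32) of [13] with exact line search and without the extra truncation of large second derivatives. The perturbation costs one additional evaluation of $U_n$ and one application of $G^\nu$ per step.

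**Theorem 6.1.** *Assume $d\ge2$ and (A1)–(A4), with $B$ compact. Let $w_n^0\in Y_n$ converge to $w^0$, and suppose that*

$$
4\eta L\Lambda\|B\|\le\mu,\qquad(\|B\|+\eta\Lambda)\sqrt{\Lambda/\mu}\,\|w^0-w^*\|<R .
$$

*Put $\Delta_\nu=h(w^\nu)-h(w^*)$.*

*(a) Almost surely, $\frac\mu2\|w^\nu-w^*\|^2\le\Delta_\nu$ and $\Delta_{\nu+1}\le\big(1-\frac{\mu^3}{16\Lambda^3}\big)\Delta_\nu$.*

*(b) For every $\nu$, $w_n^\nu\to w^\nu$ in probability as $n\to\infty$.*

*(c) If $U$ is directionally differentiable at $y^*$, then $\mathbb E\Delta_{\nu+1}\le\theta_\nu\,\mathbb E\Delta_\nu$ with numbers $\theta_\nu\to0$. Consequently there are integers $\nu(\varepsilon)=o(\log(1/\varepsilon))$ as $\varepsilon\to0$, independent of $n$, such that*

$$
\limsup_{n\to\infty}\mathbb P\big(\|w_n^{\nu(\varepsilon)}-w^*\|>\varepsilon\big)\le\varepsilon .
$$

*Proof.* (a) Put $r_0=\sqrt{\Lambda/\mu}\,\|w^0-w^*\|$, so that $\Delta_0\le\mu r_0^2/2$. By (A4), $h$ is $\mu$-strongly convex on a ball around $w^*$ of radius larger than $r_0$. Hence the convex set $\mathcal S=\{h\le h(w^0)\}$, which contains all iterates, lies within distance $r_0$ of $w^*$. On $\mathcal S$ we have

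$$
\tfrac\mu2\|w-w^*\|^2\le h(w)-h(w^*)\le\tfrac1{2\mu}\|H(w)\|^2 .\tag{16}
$$

Moreover $\|y^\nu-y^*\|_{X^*}<R$. Differentiating (A4) shows that the symmetric operator $S=BG^\nu B^*+C$ satisfies $\mu I\le S\le\Lambda I$.

Write $H=H(w^\nu)$. Then $\|Sd^\nu+H\|\le2L\|B\|\delta_\nu\le\frac\mu{2\Lambda}\|H\|$. It follows that

$$
-(H,d^\nu)\ge\frac{\|H\|^2}{2\Lambda},\qquad\|d^\nu\|\le\frac{2\|H\|}\mu .
$$

The admissible step $\rho=\mu^2/(8\Lambda^2)$ therefore decreases $h$ by at least $\mu^2\|H\|^2/(32\Lambda^3)$. Now use (16).

(b) We use induction on $\nu$. The variable $\xi^\nu$ is independent of the current iterates. By passing to almost surely convergent subsequences and conditioning, it suffices to treat one step from deterministic points $w_n\to w\in\mathcal S$.

Suppose first that $w\ne w^*$. Then $\eta\|H_n(w_n)\|\to\eta\|H(w)\|>0$, so Theorem 2.1 applies. Along further subsequences the derivatives converge almost surely. By compactness of $B$, the operators $BG_nB^*+C$ then converge in norm to $S\ge\mu I$, and the right sides in (15) converge in $Y$. Thus the Galerkin problems are eventually regular, and their solutions converge to the direction $d\ne0$ of the limit step. The line search functions converge uniformly. Their limit has a unique minimizer because $h$ is strictly convex on $\mathcal S$. Hence the step sizes and the new iterates converge.

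Suppose now that $w=w^*$, and fix a small $r>0$. On the sphere of radius $r$ around $w^*$ we have $h\ge h(w^*)+\mu r^2/2$. So $h_n>h_n(w_n)$ on this sphere for large $n$. By convexity, the set $\{h_n\le h_n(w_n)\}$ lies inside the sphere, and it contains the new iterate.

(c) Since $g=BU(y^*)-Cw^*$ and $y^\nu-y^*=-B^*(w^\nu-w^*)+\delta_\nu\xi^\nu$, we have

$$
w^\nu+d^\nu-w^*=S^{-1}B\big[U(y^\nu)-U(y^*)-G^\nu(y^\nu-y^*)\big].\tag{17}
$$

Consider one step from deterministic points $w_m\in\mathcal S$ with $0<r_m=\|w_m-w^*\|\to0$, and denote the directions by $d_m$. Along a subsequence, $z_m=-B^*(w_m-w^*)/r_m$ converges by compactness. We may also assume that the numbers $\eta\|H(w_m)\|/r_m\in[\eta\mu,\eta\Lambda]$ converge. Theorem 5.2 and (17) give $\mathbb E\|w_m+d_m-w^*\|^2=o(r_m^2)$ along this subsequence. As the points were arbitrary,

$$
\theta(r):=\sup_{w\in\mathcal S,\ 0<\|w-w^*\|\le r}\frac{\Lambda\,\mathbb E\|w+d-w^*\|^2}{\mu\|w-w^*\|^2}\to0\qquad\text{as }r\to0 .
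$$

The line search gives $\Delta_{\nu+1}\le\frac\Lambda2\|w^\nu+d^\nu-w^*\|^2$. By (a), $\|w^\nu-w^*\|$ is bounded by a deterministic null sequence $\bar r_\nu$. Conditioning on $w^\nu$ and using (16) proves the first claim with $\theta_\nu=\theta(\bar r_\nu)$.

Let $\nu(\varepsilon)$ be the first index with $2\,\mathbb E\Delta_\nu\le\mu\varepsilon^3$. Since $(\mathbb E\Delta_\nu)^{1/\nu}\to0$, we have $\nu(\varepsilon)=o(\log(1/\varepsilon))$. Markov's inequality and (b) give the last assertion. □

### 6.2. The Differentiability Hypothesis

For scalar obstacle problems with quadratic energy, directional differentiability holds at every load [17]. In our general setting it holds for almost all data if $C$ is coercive.

**Proposition 6.1.** *Assume (A1)–(A3), and let $B$ be compact and $C$ coercive. For all $g$ and $f_0$ and every cube variable $\xi$, the map $U$ is almost surely Gâteaux differentiable at the point $y^*$ belonging to $f=f_0+\xi$.*

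*Proof.* The maps $w^*(f)$, $y^*(f)=f-B^*w^*(f)$, and $U(y^*(f))$ are Lipschitz. By (D) they are almost surely Gâteaux differentiable at $f_0+\xi$.

The identity $f=y^*+B^*C^{-1}(BU(y^*)-g)$ shows that $y^*(\cdot)$ has a Lipschitz inverse. Hence $T=Dy^*(f)=I-B^*Dw^*(f)$ is injective. As a compact perturbation of the identity, it is invertible. Since $U$ is Lipschitz,

$$
U(y^*(f)+rTz)=U(y^*(f+rz))+o(r)
$$

for every $z$. Thus $DU(y^*)=D(U\circ y^*)(f)\,T^{-1}$ exists. □

For coercive $C$, $d\ge2$, and sufficiently small $\eta$, all parts of Theorem 6.1 therefore hold for almost every $f$ and every initial iterate, with no assumption on the energies beyond (A1)–(A3).
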